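# The Limits of Tractability in Robust Multiperiod Stock Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complexity of the one-warehouse, $N$-retailer, $T$-period robust stock allocation model of Jackson, Muckstadt, and Li under its explicit risk pooling uncertainty set, with constraints on all subsets of retailers and general backorder weights. Fix $T$ and the period lengths, and let demands be stationary and uncorrelated. If the first period is no longer than any of periods $2,\dots,T-1$, the model is a linear program of polynomial size. For every other choice of lengths it is NP-hard, and exact linear formulations of its shipment constraint need $2^{\Omega(N^{1/8})}$ inequalities in the worst case. For fixed $T$ and uncorrelated demands, the least warehouse stock that meets a backorder target has a polynomial-time approximation scheme. When $T$ is part of the input and variances may change over time, this stock is NP-hard to approximate within $N^{1-\eta}$ for every $\eta>0$, whereas ignoring risk pooling achieves the factor $N$. With correlated demands, two periods are already NP-hard.

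**Keywords:** multiechelon inventory • robust optimization • risk pooling • computational complexity

## 1. Introduction

This paper concerns the effort needed to ration a fixed warehouse stock among retailers over several periods. The dynamic program for this task has a state variable for each retailer, and work since Clark and Scarf (1960) has relied largely on approximations. Jönsson and Silver (1987) note that when demand variability is low, retailer inventories become unbalanced only late in a replenishment cycle. Allocation models therefore often begin with a long period and follow it with a short one.

Jackson, Muckstadt, and Li (2019), henceforth JML, propose a robust model in which the warehouse ships each retailer up to a target level. An adversary chooses demands subject to square root bounds of the kind used by Bandi et al. (2015), imposed on every subset of retailers. JML show that this uncertainty set has a compact description, and they solve a relaxation with two periods and identical retailers in closed form. For the general case they use Benders' decomposition with a mixed-integer subproblem, an approach they describe as tractable. They give no complexity analysis, and their two-period running times rise from 0.57 seconds with four retailers to 42 seconds with eight.

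Bienstock and Özbay (2008) had earlier computed robust base-stock levels by decomposition. The adversary in such models maximizes a sum of maxima of linear functions, a problem studied by Gorissen and den Hertog (2013) and Ardestani-Jaafari and Delage (2016). The latter paper, Ben-Tal et al. (2004), and Atamtürk and Zhang (2007) contain hardness results for broad classes of robust problems. In those classes, a hard instance can be encoded in the uncertainty set, in a network, or in the way cost terms share uncertain variables. The JML model with uncorrelated demands has none of this freedom. Its uncertainty set is fixed and symmetric, and each retailer has its own variables. We know of no earlier polynomial algorithm or hardness result for it.

Our main result classifies all fixed choices of period lengths under stationary, uncorrelated demands. If no intermediate period is shorter than the first, a single linear program of polynomial size replaces the decomposition (Theorem 1). Otherwise, when all subsets are constrained, the model is NP-hard and its shipment constraint has no linear formulation of polynomial size (Theorem 2). The latter conclusion needs no complexity assumption. The experiments in JML use two periods or three equal periods, so their period lengths lie on the tractable side. Three periods with a long first period lie on the other.

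We then ask what approximation can recover. With uncorrelated demands and all subsets constrained, an arbitrarily small percentage of extra stock restores polynomial solvability for each fixed horizon (Theorem 3). For unrestricted horizons and time-varying variances, ignoring risk pooling gives essentially the best possible worst-case ratio unless P = NP (Theorem 4). Theorems 4 and 5 also show that Theorem 1 needs both the fixed horizon and the absence of correlation.

## 2. Multiperiod Stock Allocation

### 2.1. The Robust Formulation

The warehouse holds $v_0$ units, and retailer $i$ starts with net inventory $v_i$. Its demand in period $t$ is $\mu_{it}+\sum_j c_{ijt}\varepsilon_{jt}$, with given loadings $c_{ijt}\ge0$. Demands are *uncorrelated* if $c_{ijt}=\sigma_{it}1_{\{i=j\}}$. Uncorrelated demands are *stationary* if $\mu_{it}=l_t\mu_i$ and $\sigma_{it}=\sqrt{l_t}\,\sigma_i$. Here the *calendar* $(l_1,\dots,l_T)$ lists the period lengths, which are positive rationals.

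We absorb JML's scale parameter $\delta$ into the loadings and call $z_{it}=\sum_{s\le t}\varepsilon_{is}$ the *level* of retailer $i$ in period $t$. The explicit risk pooling uncertainty set of depth $\bar n$ is

$$U=\Big\{\varepsilon:\ \varepsilon_{it}\le1\ \ \forall i,t;\quad \sum_{i\in I}z_{it}\le\sqrt{t|I|}\ \ \forall t,\ |I|\le\bar n\Big\}.\tag{1}$$

*Full depth* means $\bar n=N$.

For targets $y$, define the *intercepts* $a_{it}=y_{i,t+1}-v_i+\sum_{s\le t}\mu_{is}$ for $0\le t\le T-1$. By Equation (16) of JML, the worst-case total shipment is

$$S(y)=\max_{\varepsilon\in U}\sum_i\Big(\max_{0\le t\le T-1}\Big\{a_{it}+\sum_{s\le t}\sum_jc_{ijs}\varepsilon_{js}\Big\}\Big)^+.\tag{2}$$

We write $S[a]$ for this quantity as a function of the intercepts. Exchanging maxima, we may let the adversary first give each retailer a *class*, namely the index $t$ used in its term of (2). Class $t$ corresponds to a last shipment in period $t+1$. A further class $\varnothing$, of value zero, corresponds to no shipment.

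Let $w_{it}>0$ be the backorder weights and $\bar d_{it}=\mu_{it}+\sum_jc_{ijt}$. The robust stock allocation problem is

$$\min_{y,\,B\ge0}\Big\{\sum_tB_t:\ B_t\ge w_{it}(\bar d_{it}-y_{it})\ \ \forall i,t;\quad S(y)\le v_0\Big\}.\tag{3}$$

Since $S$ is nondecreasing, we may take $y_{it}=\bar d_{it}-B_t/w_{it}$.

### 2.2. Stock Requirements and Linear Formulations

The *stock requirement* $V(\beta)$ is the least $v_0$ for which the optimal cost in (3) is at most $\beta$. We call the problem NP-hard if deciding whether $V(\beta)>v_0$ is NP-hard.

Define $\bar S$ and $\bar V$ by moving the maximum over $\varepsilon$ in (2) inside the sum over retailers. This ignores risk pooling by protecting each retailer against its own worst case. Linear programming computes $\bar V$ in polynomial time. Because the terms of (2) are nonnegative,

$$V(\beta)\le\bar V(\beta)\le N\,V(\beta).\tag{4}$$

A *linear formulation* of $S$ is a linear system, possibly with auxiliary variables, whose projection is $\{(y,v_0):S(y)\le v_0\}$. It turns (3) into a linear program. Our upper bounds on size count all variables and constraints. Our lower bound counts only inequalities.

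### 2.3. Two Preliminary Results

Let $\omega_j=\sqrt j-\sqrt{j-1}$. The *ramp* to period $t$ is the sequence of levels equal to $(\sqrt t-(t-s))^+$ in periods $s\le t$ and to zero afterward.

**Lemma 1.**

(a) *In (1), it suffices to impose the subset constraints on sets of retailers with positive levels. Requiring $\varepsilon_{it}\ge-T$ changes neither $S$ nor $\bar S$.*

(b) *For $c_1\ge\dots\ge c_n\ge0$, the maximum of $\sum_jc_jz_j$ subject to $\sum_{j\in I}z_j\le\sqrt{|I|}$ for all $I$ is attained at $z_j=\omega_j$. It equals $\int_0^\infty\sqrt{\#\{j:c_j>\xi\}}\,d\xi$.*

(c) *Ramps with disjoint supports, distributed among the retailers in any way, define a point of $U$.*

All proofs appear in Appendix B. Part (b) is Lemma 5(b) of JML, a case of the greedy algorithm of Edmonds (1970). From now on we assume $\varepsilon_{it}\ge-T$. To *switch off* a retailer is to set its remaining $\varepsilon_{it}$ to $-T$, which makes its remaining levels negative.

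Hardness of evaluating $S$ need not imply hardness of (3), because the optimal targets might avoid the difficult points. The next lemma closes this gap.

**Lemma 2.** *Given loadings, a calendar, and any intercepts $a$, one can construct an instance with $V(T)=S[a]$ and $\bar V(T)=\bar S[a]$. It has zero initial retailer inventories, means $l_t\mu$ for all the original retailers, and one additional retailer with deterministic demands $l_t\mu_0$.*

Since square roots are irrational, our algorithms are understood up to an additive error $2^{-L}$ in stock, in time polynomial in $L$ and the input length. Our reductions are written with real data and leave an explicit gap between the two answers. For $\varepsilon_{it}\in[-T,1]$ and $B_t\in[0,\beta]$, the objective in (2) is Lipschitz in $(\mu,c,v,1/w)$, with a constant polynomial in $N$, $T$, and $\beta$. The same then holds for $V$ and $\bar V$. Rounding the data to within a polynomially small fraction of the gap therefore gives valid rational instances.

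## 3. Solution Techniques

### 3.1. A Short First Period: An Exact Linear Program

**Theorem 1.** *Suppose demands are uncorrelated and $\sigma_{i1}\le\sigma_{it}$ for all $i$ and all $2\le t\le T-1$. At every depth, $S$ has a linear formulation of size $(N+1)^{O(T^3)}$. For fixed $T$, the stock requirement and optimal targets can be computed in polynomial time.*

Under this condition, the adversary loses nothing by moving normalized demand out of the first period, so one number describes each retailer's demand. We show that the resulting polyhedra have few vertices up to relabeling. Finding the best labeling of a vertex is an assignment problem.

The condition is vacuous when $T=2$. At full depth, one assignment problem then suffices: $S(y)\le v_0$ if and only if there are $p,r\ge0$ with

$$\sum_ip_i+\sum_jr_j\le v_0,\qquad p_i\ge a_{i0},\qquad p_i+r_j\ge a_{i1}+\sigma_{i1}\omega_j\qquad(1\le i,j\le N).\tag{5}$$

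Thus two periods with nonidentical, uncorrelated retailers require only $O(N^2)$ linear constraints.

### 3.2. General Uncorrelated Demands: An Approximation Scheme

**Theorem 2** below shows that the condition of Theorem 1 is necessary for exact solution. We first record what can be done without it, and number the result to follow the classification.

**Theorem 3.** *Fix $T$ and $0<\eta<1/5$. For uncorrelated demands at full depth, one can construct in polynomial time a linear formulation of a function $\hat S$ such that*

$$(1-\eta)S(y)\le\hat S(y)\le S(y)/(1-5\eta)\quad\text{for all }y.$$

Minimizing $\hat S$ subject to a backorder cost of at most $\beta$ gives targets that need at most $V(\beta)/((1-\eta)(1-5\eta))$ units of stock. The proof combines shifting (Hochbaum and Maass 1985) with randomized rounding (Raghavan and Thompson 1987).

## 4. Lower Bounds

### 4.1. A Long First Period

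**Theorem 2.** *Consider stationary, uncorrelated demands at full depth, with general backorder weights. Fix any calendar with $l_t<l_1$ for some $2\le t\le T-1$.*

(a) *The robust stock allocation problem is NP-hard.*

(b) *For infinitely many $N$, there are instances in which every linear formulation of $S$ has $2^{\Omega(N^{1/8})}$ inequalities.*

(c) *If instead $T=3$ and the calendar is part of the input, the problem is strongly NP-hard. In that case $V$ has no fully polynomial approximation scheme unless P = NP.*

**Corollary 1.** *For a fixed calendar and stationary, uncorrelated demands at full depth, $S$ has linear formulations of polynomial size if and only if $l_1\le l_t$ for all $2\le t\le T-1$. Unless P = NP, the same condition characterizes polynomial-time solvability.*

To see the source of the difficulty, take $T=3$ and $\lambda=1-\sqrt{l_2/l_1}>0$. Apart from intercepts, a retailer of class 1 contributes $\sigma_{i1}z_{i1}$ to (2). One of class 2 contributes $\lambda\sigma_{i1}z_{i1}+(1-\lambda)\sigma_{i1}z_{i2}$. The latter competes with retailers of its own size in period 2, and with retailers $\lambda$ times its size in period 1. These two kinds of competition act as the rows and columns of a grid. Appendix A draws an arbitrary planar graph in that grid.

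### 4.2. Long Horizons

**Theorem 4.** *Let $T$ be part of the input, let demands be uncorrelated, and let $\bar n\ge2$. Fix $0<\eta<1/2$.*

(a) *With time-varying $\sigma_{it}$, approximating $V(0)$ within a factor $N^{1-\eta}$ is NP-hard.*

(b) *Suppose that periods have equal lengths, demands are stationary, and all retailers except one with deterministic demand have the same mean and variance. With general backorder weights, it is NP-hard to distinguish $\bar V(\beta)-V(\beta)\le\eta$ from $\bar V(\beta)-V(\beta)\ge1-\eta$.*

By (4), the exponent in part (a) is the best possible. Part (b) concerns the stock saved by risk pooling. Unless P = NP, no polynomial algorithm can always report a sufficient stock level that realizes a fixed positive fraction of this saving.

### 4.3. Correlated Demands

**Theorem 5.** *At full depth, with a nonnegative loading matrix given in the input, the problem is strongly NP-hard for $T=2$.*

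## 5. Conclusion

For stationary, uncorrelated demands at full depth, the length of the first period decides whether the JML model with a fixed calendar can be solved exactly in polynomial time, assuming P ≠ NP. A small percentage of extra stock removes the difficulty for fixed horizons. It does not do so for long horizons with time-varying variances.

These are worst-case results. Except in Theorem 4(a), our hard instances use backorder weights that depend on the retailer and the period, and their targets may be negative. Those of Theorem 2(a) also have retailer sizes spread over an exponential range. Theorem 1 uses the absence of lower bounds in (1), and the exponents in Theorems 1 and 3 are large. We have not treated JML's implicit uncertainty set.

## Appendix A. Design of the Hard Instances

Let $q\le T-1$ be the first period with $l_q<l_1$. Put $p=q-1$ and $\lambda=1-\sqrt{l_q/l_1}\in(0,1)$. Let $G$ be a planar graph with $n$ vertices.

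**The drawing.** Every planar graph has a visibility drawing on an $O(n)\times O(n)$ grid, computable in polynomial time (Rosenstiehl and Tarjan 1986, Tamassia and Tollis 1986). Vertices are disjoint horizontal *bars*. Each edge is a vertical segment that joins the bars of its endpoints and meets no other bar.

Number the rows downward, and stretch the drawing so that the row $r_u$ of each vertex $u$ is a positive multiple of 3. Replace each column by a band consisting of a first column, three consecutive columns $c_e,c_e+1,c_e+2$ for each edge $e$ drawn there, and a last column. Each bar covers its bands completely.

Let $W$ be the resulting number of columns. Cell $(r,c)$, with $1\le c\le W$, has *position* $k=rW+c$. A retailer at position $k$ has $\sigma_{i1}=\rho_k:=\lambda^{k/W}$. Thus $\lambda\rho_k=\rho_{k+W}$.

**The retailers.** Place $q$ *anchors* at position 0 and permit them only class $q$. Every other retailer is permitted two classes, written default → alternate.

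- The bar of each vertex has a retailer $p\to q$ at its left end and a retailer $q\to p$ at its right end.
- Let edge $e$ join $u$ to a lower vertex $u'$. Each row $r_u+1,\dots,r_{u'}-2$ contains a *link*, with retailers $p\to q$ and $q\to p$ in columns $c_e$ and $c_e+1$. There is at least one such row.
- Row $r_{u'}-1$ contains an *inverter*, with retailers $p\to0$, $q\to p$, and $0\to q$ in columns $c_e$, $c_e+1$, and $c_e+2$.

These gadgets occupy disjoint intervals of positions, and $N=O(n^2)$. Vertex $u$ *owns* its bar and the gadgets on its downward edges. For a vertex set $J$, let $\tau^J$ be the class assignment in which exactly the retailers owned by $J$ take their alternate classes.

**The counts.** Given an assignment of permitted classes, let $P_k$ and $Q_k$ count the retailers of classes $p$ and $q$ at positions at most $k$. Put $A_k=P_k+Q_{k-W}$. We use $0\le k\le K$, where $K$ is the least multiple of $W$ such that every retailer has position at most $K-W$. A value of $A_k$ or $Q_k$ is *admissible* if it occurs under $\tau^J$ for some independent set $J$.

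**Lemma 3.** *Each count $A_k$ or $Q_k$ has either one admissible value or two consecutive ones. All these counts are admissible if and only if the assignment is $\tau^J$ for an independent set $J$.*

## Appendix B. Proofs

We use two devices repeatedly. First, suppose a function is the maximum of several feasible, bounded linear programs in which $a$ enters only the objective, and does so affinely. Dualizing each program and bounding each dual objective by $v_0$ gives a linear formulation of the function.

Second, we can restrict a retailer to a set of *permitted* classes. Add a constant $M$ to their intercepts and set its other intercepts to zero. Since $\varepsilon$ is bounded, a value of $M$ polynomial in $N$, $T$, and the magnitudes of the data makes all other classes strictly suboptimal.

### B.1. Proof of Lemma 1

(a) Removing a retailer with a nonpositive level from $I$ does not decrease the left side of its constraint, and it decreases the right side. This proves the first claim. Now raise every $\varepsilon_{it}<-T$ to $-T$. Each level that changes is at most $-T+(T-1)<0$ afterward, so the point remains in $U$. No term of (2) decreases.

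(b) Put $c_{n+1}=0$. Then
$$\sum_jc_jz_j=\sum_j(c_j-c_{j+1})(z_1+\dots+z_j)\le\sum_j(c_j-c_{j+1})\sqrt j,$$
and the last sum is the stated integral. The point $z=\omega$ attains the bound and is feasible because $\omega$ is decreasing.

(c) Levels rise by at most 1 per period, and at most one level is positive in each period $s$. That level is at most $\sqrt s$, since $\sqrt t-\sqrt s\le t-s$. □

### B.2. Proof of Lemma 2

Choose $\mu\ge0$ so that all the numbers
$$k_{it}=\mu\sum_{s\le t}l_s+\sum_jc_{ijt}-a_{i,t-1}$$
are at least 1. Let $\kappa$ be their maximum, and set $w_{it}=1/k_{it}$. A vector $B$ then produces the intercepts $a_{i,t-1}+k_{it}(1-B_t)$. Treat the new retailer in the same way, with zero loadings, $a_{0t}=0$, and a rate $\mu_0$ satisfying $l_1\mu_0\ge NT\kappa$.

At $B=(1,\dots,1)$, the total shipment is $S[a]$. For any $B$ with $\sum_tB_t\le T$, put $d=\max_t(1-B_t)\ge0$. Then $B_t-1\le(T-1)d$ for all $t$, so the original retailers save at most $NT\kappa d$. The new retailer needs at least $l_1\mu_0d\ge NT\kappa d$. Hence $V(T)=S[a]$. The same argument applies to $\bar V$. □

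### B.3. Proof of Theorem 1

*Step 1: One variable per retailer.* Fix the classes $t_i$. Switch off retailers of class $\varnothing$ or 0 from the start, and switch off each other retailer after period $t_i$. For $t_i\ge1$, let $x_i=z_{it_i}$. Since $\varepsilon\le1$, we have $z_{is}\ge x_i-t_i+s$ for $1\le s\le t_i$. By the hypothesis on $\sigma$,

$$\sum_{s\le t_i}\sigma_{is}\varepsilon_{is}=\sigma_{i1}x_i+\sum_{s=2}^{t_i}(\sigma_{is}-\sigma_{i1})\varepsilon_{is}\le\sigma_{i1}x_i+\sum_{s=2}^{t_i}(\sigma_{is}-\sigma_{i1}).\tag{6}$$

For a given $x_i$, setting $\varepsilon_{is}=1$ for $2\le s\le t_i$ makes all these inequalities tight. We therefore take $z_{is}=x_i-t_i+s$. The adversary maximizes $\sum_i\sigma_{i1}x_i$ over the polyhedron $X$ defined by

$$\sum_{i\in I}(x_i-t_i+s)\le\sqrt{s|I|},\qquad s\ge1,\quad I\subseteq\{i:t_i\ge s\},\quad 1\le|I|\le\bar n.\tag{7}$$

The bound $\varepsilon_{i1}\le1$ is among these constraints. Every coordinate is bounded above on $X$, so the maximum is attained at a vertex.

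*Step 2: Few vertices up to relabeling.* Let $x$ be a vertex. Call $I$ *tight* for period $s$ if (7) holds with equality. We use two facts.

1. A tight set consists of retailers with the $|I|$ largest levels in its period, and these levels are positive. Otherwise an exchange or a deletion would produce a violated constraint.
2. Each retailer $i$ lies in a tight set, and for $i\ne j$ some tight set contains exactly one of $i,j$. Otherwise $x$ could move in both directions along $e_i$ or $e_i-e_j$.

Number the retailers by class, and within a class by decreasing $x_i$. Let $D_s$ be the set of sizes of tight sets in period $s$. We claim that the class sizes and all tight sets can be described by $O(T^3)$ integers between 0 and $N$.

Suppose first that $\bar n<T$. By the two facts, each retailer has fewer than $\bar n$ classmates with strictly larger $x$. So the retailers form at most $T^2$ groups of equal class and value. It suffices to record the group sizes, the ranking of the groups in each period (including ties), and the sets $D_s$.

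Now suppose that $\bar n\ge T$. Call $i$ *heavy* if $x_i>1$ and *light* otherwise. Class $t$ has fewer than $t$ heavy retailers, since $t$ of them would violate (7) with $s=t$. A light retailer of class $t$ can have a positive level only in period $t$.

List the retailers with positive levels in period $s$ by decreasing level. This list merges light retailers of class $s$, in numerical order, with fewer than $T^2$ heavy retailers. It is determined by its length and the ranks of the heavy retailers.

If $m\in D_s$ and $m<\bar n$, the constraints for sizes $m-1$ and $m+1$ show that the level at rank $m$ is at least $\sqrt s\,\omega_m$ and the next level is at most $\sqrt s\,\omega_{m+1}$. Hence these levels differ, and the tight set of size $m$ is unique. If $\bar n\in D_s$, the tight sets of that size are determined by the block of ranks $b,\dots,b'$ tied with rank $\bar n$. If $\bar n\notin D_s$, let $b$ be the length of the list plus one. In both cases, $D_s\setminus\{\bar n\}\subseteq\{1,\dots,b-1\}$.

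Let $m\le b-2$, and suppose that ranks $m$ and $m+1$ both hold light retailers. By fact 2, a tight set separates them, and by fact 1 it belongs to period $s$. Tight sets of size $\bar n$ contain both retailers. The separating set must therefore be the first $m$ retailers of the list, so $m\in D_s$.

It follows that $D_s$ omits at most $2T^2+1$ members of $\{1,\dots,b-1\}$. Thus $O(T^2)$ integers describe each period, which proves the claim.

*Step 3: The formulation.* Enumerate the $(N+1)^{O(T^3)}$ descriptions. For each, write the equalities for the recorded ties and one equation for each $s$ and $m\in D_s$. Retain the solution if it is unique and satisfies (7), which can be checked by sorting. For the description of a vertex, these equations imply all its tight constraints. Every vertex is therefore found, up to relabeling.

Each retained solution gives $N$ slots. A slot consists of a class and, if that class is at least 1, a value $x$. By symmetry, every bijection of retailers to slots is feasible. Retailer $i$ earns zero in a slot of class $\varnothing$, $a_{i0}$ in one of class 0, and $a_{it}$ plus the right side of (6) in one of class $t\ge1$. So $S$ is the maximum of $(N+1)^{O(T^3)}$ assignment problems, and duality gives the formulation.

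For the running time, round the bounds $\sqrt{sm}$ down to $L\ge2\log_2(N+1)+4$ binary places. They remain strictly increasing and strictly concave in $m$, so the proof applies with rational data. The rounded set lies between $(1-2^{-L})U$ and $U$. Hence $S$ changes by at most $2^{-L}T\sum_{i,t}\sigma_{it}$.

Finally, let $T=2$ at full depth. By Lemma 1(b), each retailer earns either $a_{i0}^+$ or $a_{i1}+\sigma_{i1}\omega_j$, with each $j$ used at most once. The dual of this matching problem is (5). □

### B.4. Proof of Lemma 3

Let $\Delta$ denote the change from the all-default assignment. Switching a whole bar or link to its alternate classes gives $(\Delta P,\Delta Q)=(-1,1)$ from its left end up to, but excluding, its right end. Switching a whole inverter gives $(-1,0)$ at its first cell and $(0,-1)$ at its second. Neither switch changes $P_k$ or $Q_k$ elsewhere.

Write $\chi_u=1_{\{u\in J\}}$, and recall that $\Delta A$ is $\Delta P$ plus the value of $\Delta Q$ in the cell above. For an edge $e$ from $u$ down to $u'$, the assignment $\tau^J$ has

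- $\Delta A=0$ at $(r,c_e)$ for $r_u<r<r_{u'}$;
- $\Delta A=0$ at the middle cell of the inverter;
- $\Delta A=-\chi_u-\chi_{u'}$ at $(r_{u'},c_e+1)$.

No edge crosses a bar, so at every other cell at most one term of $\Delta A$ depends on $J$. Each remaining $\Delta A_k$, and each $\Delta Q_k$, is thus identically zero or equals $\chi_u$ or $-\chi_u$ for a single vertex $u$. Independent sets satisfy $\chi_u+\chi_{u'}\le1$, and the first claim follows.

Conversely, suppose all counts are admissible. Scan the gadgets by increasing position. Assume inductively that each earlier gadget is switched entirely or not at all, so that $\Delta P=\Delta Q=0$ just before the current one.

At the gadget's last cell, only $\Delta Q=0$ is admissible. This forces both retailers of a bar or link, or the last two of an inverter, to switch together. At an inverter's middle cell, only $\Delta A=0$ is admissible. The cell above is the right end of a link, where $\Delta Q=0$. Hence $\Delta P=0$, and the inverter's first two retailers also switch together. This completes the induction.

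The conditions $\Delta A=0$ in column $c_e$ now force each link and inverter to agree with the gadget above it. The assignment is therefore $\tau^J$ for some $J$. The value $\Delta A=-2$ is inadmissible at $(r_{u'},c_e+1)$, so $J$ is independent. □

### B.5. Proof of Theorem 2 and Corollary 1

We use the instance of Appendix A.

*Step 1: The value of an assignment.* Let retailer $i$ have position $k$, and put $h_i=\sum_{s=2}^p(\sigma_{is}-\sigma_{i1})$. By the choice of $q$, we have $\sigma_{is}\ge\sigma_{i1}$ for $s\le p$ and $\sigma_{iq}=(1-\lambda)\rho_k$. As in (6), the retailer's contribution apart from its intercept is at most

$$h_i+\rho_kz_{ip}\ \text{ in class }p,\qquad h_i+\rho_{k+W}z_{ip}+(1-\lambda)\rho_kz_{iq}\ \text{ in class }q.$$

Put $g_k=\rho_k-\rho_{k+1}$ for $k<K$, and $g_K=\rho_K$. Apply Lemma 1(b) separately to periods $p$ and $q$. The terms that involve levels sum to at most

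$$F=\sum_{k=0}^Kg_k\Big(\sqrt p\,\sqrt{A_k}+(1-\lambda)\sqrt q\,\sqrt{Q_k}\Big).\tag{8}$$

This bound is attained. Assign the levels $\sqrt p\,\omega_j$ and $\sqrt q\,\omega_j$ in order of their coefficients. Take $\varepsilon_{is}=1$ for $2\le s\le p$ in classes $p$ and $q$, and switch each retailer off after the period given by its class. For $s<p$, any set $I$ of these retailers satisfies
$$\sum_{i\in I}z_{is}\le\sqrt{p|I|}-(p-s)|I|\le\sqrt{s|I|}.$$
In particular, $\varepsilon_{i1}\le1$.

It remains to check that $\varepsilon_{iq}\le1$. The anchors hold the first $q$ ranks in both periods, so for them $\varepsilon_{iq}=(\sqrt q-\sqrt p)\omega_j\le1$. Every other retailer of class $q$ has $z_{ip}>0$ and $z_{iq}\le\sqrt q\,\omega_{q+1}\le1/2$.

*Step 2: Penalizing inadmissible counts.* Set $\omega_0=2$. Replace each square root of a count in (8) by an affine function, as follows. If the admissible values are $m$ and $m+1$, use the chord through them. If the only admissible value is $m$, use the line through $(m,\sqrt m)$ with slope $(\omega_m+\omega_{m+1})/2$.

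Each line is exact at the admissible values. Since $\omega_j-\omega_{j+1}\ge\frac14(j+1)^{-3/2}$, it exceeds the square root by at least $\frac18(N+1)^{-3/2}$ at every other integer in $[0,N]$.

The counts are linear in the class indicators, so the resulting function has the form $\hat F=F_0+\sum_if_i(t_i)$. By Lemma 3, $\hat F-F=0$ at $\tau^J$ for independent $J$. At all other permitted assignments,

$$\hat F-F\ge\Gamma:=\tfrac18(1-\lambda)(N+1)^{-3/2}\min_kg_k.$$

Set $a^0_{it}=M-f_i(t)-h_i1_{\{t\ne0\}}$ for permitted classes and $a^0_{it}=0$ otherwise. A permitted assignment then has value $S_0-(\hat F-F)$, where $S_0=NM+F_0$. Hence $S[a^0]=S_0$, and the optimal assignments are exactly the $\tau^J$ with $J$ independent.

*Part (a).* At the left end of each bar, add $\Gamma/(n+1)$ to the intercept of the alternate class. These bonuses total less than $\Gamma$, so the new intercepts satisfy

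$$S[a]=S_0+\frac{\Gamma}{n+1}\,\alpha(G),$$

where $\alpha(G)$ is the independence number. Computing $\alpha(G)$ for planar graphs is NP-hard (Garey et al. 1976). Moreover, $\min_kg_k\ge\lambda^{K/W}(1-\lambda)/W$ and $K/W=O(n)$. Polynomially many bits of precision therefore suffice, and Lemma 2 completes the reduction.

*Part (b).* Write $S[a]=\max_\pi(\pi\cdot a+c_\pi)$, where $\pi$ ranges over the indicator vectors of class assignments and $c_\pi$ does not depend on $a$. The subdifferential of $S$ at $a^0$ is the convex hull of the optimal $\pi$. Its projection onto the alternate classes at the left ends of the bars is the stable set polytope of $G$.

Suppose $S$ has a linear formulation with $r$ inequalities. A vector $\pi$ is a subgradient at $a^0$ exactly when $\pi\cdot a-v_0\le\pi\cdot a^0-S_0$ is valid for that formulation. By duality, in the manner of Martin (1991), this condition is a linear system in $\pi$ and the dual multipliers with $r+1$ inequalities. The stable set polytope is thus a projection of such a system.

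Avis and Tiwary (2015, Corollary 4 of the arXiv version) give planar graphs with $O(m^2)$ vertices for which every such system has $2^{\Omega(\sqrt m)}$ inequalities. For these graphs $N=O(m^4)$, which proves (b).

*Part (c).* Let $R=K/W\ge2$ and take the calendar $(R^2,1,1)$. Then $\lambda=1-1/R$, every $\rho_k$ lies in $[1/4,1]$, and $\min_kg_k\ge1/(4RW)$. All the data, the required precision, $V(T)$, and $1/\Gamma$ are now polynomially bounded in $n$. This gives strong NP-hardness. It also shows that an inverse polynomial relative error in $V(T)$ determines $\alpha(G)$.

Corollary 1 follows from parts (a) and (b) together with Theorem 1. □

### B.6. Proof of Theorem 3

Let $R_i\ge0$ denote retailer $i$'s term in (2). It depends only on that retailer's *path* $\varepsilon_i\in[-T,1]^T$. For $\varepsilon\in U$ and $\xi>0$,

$$\sum_i(z_{is}-\xi)^+\le\max_{m\ge0}\big(\sqrt{sm}-\xi m\big)\le\frac{s}{4\xi}.\tag{9}$$

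Conversely, if the left side of (9) is at most $s/(4\xi)$ for all $s$ and all $\xi\ge1/(2\sqrt N)$, then $\varepsilon\in U$. Indeed, $\xi=\frac12\sqrt{s/|I|}$ gives $\sum_{i\in I}z_{is}\le|I|\xi+s/(4\xi)=\sqrt{s|I|}$.

*The relaxation.* Put $\gamma=\eta^2/(8T)$. Consider all pairs $(\theta,H)$ in which $\theta=\gamma^k$ for some $0\le k<\lceil T/\eta\rceil$ and $H$ is a set of at most $T^2/\theta^2$ retailers. Let $\Xi$ be the grid $\gamma\theta(1+\eta)^{-j}$, $j=0,1,\dots$, ending at its first point not exceeding $1/(2\sqrt N)$.

Let $S_H$ be the value of (2) for the retailers in $H$ alone. Let $S_{\theta,H}$ be the maximum of $\sum_{i\notin H}\mathrm E R_i$ over random paths whose levels never exceed $\gamma\theta$, subject to
$$\sum_{i\notin H}\mathrm E(z_{is}-\xi)^+\le\frac s{4\xi}\qquad\text{for all }s\text{ and all }\xi\in\Xi.$$
Define $\hat S=\max_{\theta,H}(S_H+S_{\theta,H})$.

There are polynomially many pairs, and each $S_H$ is the maximum of a constant number of linear programs. In $S_{\theta,H}$, we may replace each path by its conditional mean given its class, by Jensen's inequality. Taking as variables the class probabilities and their products with these paths gives a linear program with $a$ only in its objective. So $\hat S$ has a linear formulation of polynomial size.

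*Lower bound on $\hat S$.* Take an optimal $\varepsilon$ in (2). Each retailer has levels in at most $T$ of the disjoint bands $(\gamma\theta,\theta]$. For some $\theta$, the retailers with a level in that band therefore contribute at most $\eta S$. Switch them off from the start.

Let $H$ consist of the remaining retailers with some level above $\theta$. By (1), each period has fewer than $T/\theta^2$ such levels, so $|H|\le T^2/\theta^2$. By (9), the other paths are feasible for $S_{\theta,H}$. Hence $\hat S\ge(1-\eta)S$.

*Upper bound on $\hat S$.* Fix $(\theta,H)$ and give $H$ its optimal paths. Independently for each $i\notin H$, draw a path from its optimal distribution with probability $1-4\eta$, and switch the retailer off otherwise.

For a period $s$ and $\xi\in\Xi$, put $g=s/(4\xi)$ and $Y=\sum_{i\notin H}(z_{is}-\xi)^+$. The terms of $Y$ are independent and lie in $[0,\gamma]$. Thus $\mathrm EY\le(1-4\eta)g$ and $\operatorname{Var}Y\le\gamma g$. By Chebyshev's inequality,
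$$\Pr\{Y>(1-3\eta)g\}\le4\gamma\xi/\eta^2.$$
The points of $\Xi$ sum to at most $2\gamma/\eta$. These probabilities therefore total at most $8T\gamma^2/\eta^3\le\eta$.

For each retailer $i$, let $E_i$ be the event that every such $Y$, with any term of retailer $i$ omitted, is at most $(1-3\eta)g$. This event is independent of $i$'s path and has probability at least $1-\eta$.

The set $H$ and retailer $i$ together add at most $\sqrt{s|H|}+\gamma\le2sT/\theta\le\eta g$. On $E_i$, the left side of (9) is therefore at most $(1-2\eta)s/(4\xi)$ at every grid point. It is nonincreasing in $\xi$, and $(1-2\eta)(1+\eta)\le1$, so it is at most $s/(4\xi)$ between grid points. For $\xi\ge\gamma\theta$, only $H$ contributes, and (9) applies. Thus $E_i$ implies $\varepsilon\in U$. Since every $R_i$ is nonnegative,

$$S\ge\mathrm E\sum_iR_i1_{E_i}\ge(1-\eta)(1-4\eta)(S_H+S_{\theta,H})\ge(1-5\eta)(S_H+S_{\theta,H}).\qquad\square$$

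### B.7. Proof of Theorem 4

(a) Let $G$ have one vertex for each retailer and edges numbered $e=1,\dots,m$. Set

$$T=m^2+1,\qquad\sigma_{it}=\sum_{e\ni i,\ e^2\ge t}\frac1e,\qquad\mu_{it}=\mu=(T+1)m,\qquad v_i=T\mu+\deg(i)-\tfrac12.$$

For $\beta=0$ we have $y=\bar d$. Passing from class $t-1$ to class $t$ changes a retailer's value by $\mu+\sigma_{i,t+1}-\sigma_{it}+\sigma_{it}\varepsilon_{it}\ge0$. So only classes $\varnothing$ and $T-1$ matter. Also, $a_{i,T-1}=\frac12-\deg(i)$ and $\sum_t\sigma_{it}\varepsilon_{it}=\sum_{e\ni i}z_{i,e^2}/e$.

If $J$ is the set of retailers of class $T-1$, the total value is

$$\frac{|J|}2+\sum_e\ \sum_{i\in e\cap J}\Big(\frac{z_{i,e^2}}e-1\Big).$$

By (1), each inner sum is nonpositive. It is at most $\sqrt2-2<-\frac12$ if both ends of $e$ lie in $J$. Deleting one end of each such edge leaves an independent set, so the total is at most $\alpha(G)/2$.

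Conversely, let $J$ be independent. For each edge $e$ with an end in $J$, give that retailer the ramp to period $e^2$. The supports $(e^2-e,e^2]$ are disjoint, so Lemma 1(c) applies, and the value is $|J|/2$. Hence $V(0)=\alpha(G)/2$. Approximating $\alpha(G)$ within $N^{1-\eta}$ is NP-hard (Zuckerman 2007).

(b) The reduction resembles those used for interval selection (Spieksma 1999). Satisfiability is NP-complete when each variable occurs at most three times (Tovey 1984). After deleting clauses with pure literals and renaming, we may assume that each variable occurs once negatively and at most twice positively.

For variable $e=1,2,\dots$, assign period $(60e)^2$ to its negative occurrence, and assign its positive occurrences distinct periods among $(60e)^2\pm33e$. Let $T$ be one more than the largest assigned period. Create one retailer per clause, with $\sigma_{it}=1$. Its permitted classes are the periods $t$ of its literals, with intercepts $M-\sqrt t$. Each retailer alone has worst case $M$, so $\bar S[a]=NM$.

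If the formula is satisfiable, choose a true literal in each clause and give its retailer the ramp to that period. Ramps for variable $e$ have length at most $60e+1\le66e$. The ramps of its two positive occurrences are therefore disjoint, as are those of different variables. Hence $S[a]=NM$.

Otherwise, every permitted assignment selects two complementary occurrences of some variable $e$. They belong to retailers $i\ne j$ with classes $t$ and $t'=t+33e$. Then
$$z_{it}+z_{jt'}\le z_{it}+z_{jt}+33e\le\sqrt{2t}+33e.$$
These two retailers fall short of $2M$ by at least $(2-\sqrt2)(60e-1)-33e\ge1$. Thus $S[a]\le NM-1$. Lemma 2 and rounding give the result with $\beta=T$. □

### B.8. Proof of Theorem 5

We reduce from unweighted maximum cut (Garey et al. 1976). Take a connected graph with $n\ge3$ vertices and edges $e=1,\dots,m$. Let $N=2m\ge n+1$, and index the first-period variables by the pairs $(e,u)$ with $u\in e$. Put $\gamma_e=(\omega_{2e-1}-\omega_{2e})/2$ and $D=\max_e1/\gamma_e=O(m^{3/2})$.

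Each vertex $u$ has a retailer with permitted classes 0 and 1, and with loading $1/\gamma_e$ on $(e,u)$ for every $e\ni u$. One further retailer is permitted only class 1 and has loading $(m-e+1)D$ on both variables of each edge $e$. The remaining retailers have zero loadings and intercepts, and all second-period loadings are zero.

Let $\chi_u\in\{0,1\}$ be the class of retailer $u$. The total coefficient of variable $(e,u)$ is $(m-e+1)D+\chi_u/\gamma_e$. The two variables of edge $e=uu'$ may therefore be ranked $2e-1$ and $2e$. By Lemma 1(b), they contribute

$$\frac{\omega_{2e-1}+\omega_{2e}}2\Big(2(m-e+1)D+\frac{\chi_u+\chi_{u'}}{\gamma_e}\Big)+|\chi_u-\chi_{u'}|.$$

Choose the intercepts to cancel the terms linear in $\chi$. Then $S[a]$ is a known constant plus the size of a maximum cut. All numbers are polynomially bounded, and Lemma 2 completes the proof. □
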